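# The Depth of Expansion Graphs: Limits of Local Navigation with Small Summaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** An expansion graph orders the tuples of a knowledge base by what they share with $m$ seed tuples. Amendola, Cofone, Manna and Ricioppo propose to explore it step by step, and show that two tuples can be compared in polynomial time when $m$ is bounded and summaries are small. We determine how many steps may be needed, for fixed $m$ and a fixed bound $\omega\ge2$ on the arity of predicates. With $p$ predicates and summaries of a fixed size $s$, the maximum depth of an expansion graph is $\Theta(p^{\,s^{m+1}-s^m+1})$. Over a worst-case fixed schema, and for tuples of arity at most $s$, it is $2^{\Theta(\min\{s^\omega,\ s^{m+1}\log s\})}$. Both bounds are unconditional and are attained by graphs that are single paths.

When the arity of tuples is not fixed, these bounds give the exact summary size up to which depth is polynomial. For $N$ constants and polylogarithmically many predicates, this size is $\Theta((\log N/\log\log N)^{1/(m+1)})$. For unrestricted schemas it is constant. Comparisons also remain polynomial up to the former size. Unless SAT can be solved in time $2^{O(L^{1-\varepsilon})}$ on formulas of length $L$, the exponent $1/(m+1)$ is optimal for comparisons, and acyclic summaries raise it to exactly $1/m$.

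**Keywords:** Nexus of similarity, Expansion graphs, Direct products, Lower bounds

## 1. Introduction

### 1.1. Context

Entity set expansion starts from a few seed entities and looks for others that resemble them. Amendola, Manna and Ricioppo [2] gave this task a logical basis. Each tuple of entities is described by a small part of a knowledge base, its *summary*. What a set of tuples has in common is expressed by a most specific conjunctive formula. Adding one tuple to the seeds generalizes this formula, and all such generalizations form the *expansion graph*.

Since this graph can be very large, Amendola, Cofone, Manna and Ricioppo [1] propose to navigate it locally. Their tasks SIM, PREC and INC ask whether two tuples lie in the same node, in comparable nodes, or in incomparable nodes. For $m$ seeds and $N$ constants, they prove that the tasks are in $\mathsf P$ under the *handy* assumption. It fixes $m$ and the arity of predicates, and it limits summaries to $O((\log N)^{1/(m+2)})$ constants.

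### 1.2. Working Example

Take thirty binary predicates $a_\delta,b_\delta,c_\delta$, where $\delta$ is a decimal digit. Every summary has two constants of its own: the entity, written $0$, and a neighbour, written $1$. There is one seed, whose summary contains $a_\delta(0,0)$, $b_\delta(0,1)$ and $c_\delta(1,0)$ for all $\delta$. For each three-digit number $x=x_1x_2x_3$ there is an entity whose summary contains:

- $a_{x_1}(0,1)$, $b_{x_2}(1,1)$ and $c_{x_3}(1,0)$;
- $a_\delta(0,0)$ for $\delta<x_1$, $b_\delta(1,0)$ for $\delta<x_2$, and $c_\delta(1,0)$ for $\delta<x_3$;
- $b_\delta(0,0)$ and $c_\delta(0,0)$ for all $\delta$.

The seed shares with entity $x$ the property
$$X\leftarrow a_{x_1}(X,Y),\ b_{x_2}(Y,Z),\ c_{x_3}(Z,X).$$
Entity $y$ has this property exactly when $x\le y$. For instance, the formula for $399$ holds for entity $400$, with all variables sent to $0$.

We shall see that the most specific shared properties behave in the same way. So one seed, thirty predicates and summaries of two constants already give a taxonomy with a thousand levels. We shall also see that this cubic growth is the worst possible for one seed and two constants.

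### 1.3. Motivation

The cost of local navigation depends both on the time of a comparison and on the number of nodes traversed. The handy assumption is a sufficient condition for fast comparisons, and [1] does not say how far it can be relaxed. The number of nodes traversed is not bounded there at all. The authors also ask whether structural conditions on summaries, such as acyclicity, can lower the complexity.

### 1.4. Contribution

The *depth* of an expansion graph is the largest number of nodes on a directed path. Fix the number $m\ge1$ of seeds and a bound $\omega\ge2$ on the arity of predicates. Let $s$ bound the number of constants in a summary and the arity of the tuples, and put
$$\Delta=s^{m+1}-s^m+1.$$
Our findings are as follows.

1. With $p$ predicates and fixed $s$, the maximum depth is $\Theta(p^\Delta)$. The upper bound does not depend on the number of entities.
2. Over every fixed schema the depth is $2^{O(\min\{s^\omega,\ s^{m+1}\log s\})}$, and some fixed schema attains this.
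3. When the arity of the seeds is not fixed, these bounds determine exactly which summary sizes guarantee polynomial depth (Table 1). The handy assumption alone does not. If the schema may grow, it admits expansion graphs that are paths of superpolynomial length.
4. With summaries of treewidth at most $k$, the three tasks take time $2^{O(ks^m\log s)}$, up to a polynomial factor. For $s=(\log N)^\alpha$, they are thus in $\mathsf P$ if $\alpha<1/(m+1)$, and for acyclic summaries if $\alpha<1/m$. Under the Satisfiability Hypothesis, neither exponent can be raised, even with only polylogarithmically many binary predicates.

The first three results use no complexity assumption.

## 2. Preliminaries

### 2.1. Basics on Relational Structures

We write $[q]=\{1,\dots,q\}$ and take logarithms in base two. A *dataset* is a finite set of atoms over constants, which we also call its elements. As in [1], each element $c$ carries an atom $\top(c)$. We usually leave these atoms implicit, and we do not count $\top$ among the predicates. A *schema* is a finite set of predicates.

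The *direct product* $A_1\otimes\dots\otimes A_r$ has as elements all tuples $(a_1,\dots,a_r)$ with $a_i$ in $A_i$. It contains an atom exactly when each $A_i$ contains the $i$-th projection of that atom.

A *pointed* dataset has a distinguished element, its *root*. We write $A\to B$ if some homomorphism from $A$ to $B$ preserves the root. The root of a product is the tuple of the roots, and $A^\circ$ denotes the connected component of the root of $A$.

The *treewidth* of a dataset is that of the graph joining two distinct elements when they occur in a common atom. We call a dataset *acyclic* if this graph is a forest.

### 2.2. Computational Complexity

The *Satisfiability Hypothesis* (SH) of Stearns and Hunt [6] says that there is no $\varepsilon>0$ for which SAT on formulas of length $L$ can be solved in time $2^{O(L^{1-\varepsilon})}$. The standard reductions [7] turn such a formula into an instance of 3-colourability with $O(L)$ vertices and maximum degree four. Hence SH excludes time $2^{O(\nu^{1-\varepsilon})}$ for this problem on $\nu$ vertices. We use SH only in Theorem 6.3.

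## 3. Framework Overview

### 3.1. Units and Selective Knowledge Bases

A *selective knowledge base* (SKB) is a knowledge base $K$, consisting of a dataset and an ontology, together with a *selector* $\varsigma$. The selector assigns to each tuple $\tau$ a summary $\varsigma(\tau)$. This is a set of atoms entailed by $K$, closed under $\top$, that contains every constant of $\tau$. We let $N$ be the number of constants in the entailed atoms.

A *unit* $\mathbf U$ is a set of $m$ tuples of a common arity $n$, which we call *seeds*. As in [2], the $n$ columns of a unit are pairwise distinct. The entailed atoms and the summaries are always assumed computable in polynomial time.

An *input* is an SKB with a unit. It is *$s$-bounded* if every $n$-ary tuple has a summary with at most $s$ constants, and $n\le s$. The second condition follows from the first as soon as $N>s$.

### 3.2. Characterizations and Essential Expansions

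We recall the canonical characterization from [2]. Let $\Pi$ be the product of the summaries of the tuples of a unit $\mathbf V$. Its elements are represented by terms as follows:

- each column of $\mathbf V$ is represented by a free variable;
- each element $(c,\dots,c)$ is represented by the constant $c$;
- each remaining element is represented by an existential variable.

An element of both the first and the second kind has two terms. Free variables and constants are called *pinned*. Let $\pi(t)$ be the element represented by $t$, and let
$$\Phi(\mathbf V)=\{R(t_1,\dots,t_\ell): R(\pi(t_1),\dots,\pi(t_\ell))\in\Pi\}.$$
The formula $\mathit{can}(\mathbf V)$ consists of the atoms of $\Phi(\mathbf V)$ that are connected to a free variable.

A tuple $\tau$ belongs to the *essential expansion* $\mathit{ess}(\mathbf V)$ if some homomorphism from $\mathit{can}(\mathbf V)$ to $\varsigma(\tau)$ fixes the constants and sends the free variables to the entries of $\tau$. If $\mathbf V$ is unary and no constant lies in all its summaries, this just says that $\Pi^\circ\to\varsigma(\tau)$, with each summary rooted at its entity.

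### 3.3. Expansion Graphs and Navigation Tasks

For formulas, $\varphi\to\varphi'$ means that some homomorphism fixes the constants and matches the free variables in order. By [1, 2],
$$\tau\in\mathit{ess}(\mathbf U\cup\{\tau'\})\iff \mathit{can}(\mathbf U\cup\{\tau'\})\to\mathit{can}(\mathbf U\cup\{\tau\}).$$
We write $\tau\preceq\tau'$ in this case. This is a preorder on the $n$-ary tuples. The *expansion graph* is the Hasse diagram of the induced partial order, and the seeds lie in its least node, the source.

Given two distinct tuples $\tau,\tau'\notin\mathbf U$, the task SIM asks whether both $\tau\preceq\tau'$ and $\tau'\preceq\tau$ hold. PREC asks whether only the first holds, and INC whether neither does [1].

## 4. Overview of the Results

### 4.1. Organization of the results

Theorems 5.2 and 5.3 give the maximum depth for growing and for fixed schemas. Theorem 5.5 derives Table 1 from them. Theorem 6.3 concerns the time of a comparison.

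| Schema | Threshold $\theta(N)$ |
|---|---|
| unrestricted | $1$ |
| at most $(\log N)^c$ predicates, for fixed $c\ge2$ | $(\log N/\log\log N)^{1/(m+1)}$ |
| fixed, with $\omega\ge m+2$ | $(\log N/\log\log N)^{1/(m+1)}$ |
| fixed, with $2\le\omega\le m+1$ | $(\log N)^{1/\omega}$ |

**Table 1.** For units whose arity is not fixed, depth is polynomially bounded if, and only if, the summary size is $O(\theta(N))$. The last two rows refer to the worst fixed schema of arity at most $\omega$.

### 4.2. Upper bounds

Along a path of the expansion graph, a characterization can lose variables and gain new ones, so counting its atoms does not bound the depth. We follow instead a set of terms that are never merged. While the atoms on this set stay the same, a further term must survive too, since otherwise two nodes of the path would be equivalent. This gives a recursion with $\Delta$ levels. The bound on time is a direct use of dynamic programming.

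### 4.3. Lower bounds: techniques

For depth, we build a counter whose digits sit on the elements of the product. Raising a digit lets all later digits fold away, as in the step from $399$ to $400$. For a fixed schema, digits are stored in a relation of the summary and are addressed through the seeds. For time, we route a sparse graph along the lines of a grid, and realize the grid inside a product of graphs of small treewidth.

### 4.4. Positioning within the literature

Direct products underlie most specific conjunctive queries [5]. Willard [3] and ten Cate and Dalmau [4] proved that mapping a product to a target is $\mathsf{NEXP}$-complete when the number of factors is unbounded. We borrow two devices from [4]: writing a successor relation as a union of product relations, and absorbing unwanted elements of a product in a sink.

We know of no earlier bound on the depth of expansion graphs beyond the number of tuples. Without a size restriction, the homomorphism order has infinite dense chains [12]. Long chains of transformations of a finite set are studied in [13]. Our tracking of surviving terms is in the spirit of the age orderings in Safra's construction [14].

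Section 6 belongs to the line of lower bounds for homomorphism problems by Marx [15] and Cygan et al. [8]. We take the grouping of vertices from [8], and routing through a random intermediate point from Valiant and Brebner [10]. The bounds in [8, 15] assume the Exponential Time Hypothesis. We avoid it, because a recent preprint [9] reports subexponential algorithms that conflict with its randomized form. The savings reported there are polylogarithmic factors in the exponent, which are compatible with SH.

## 5. The Depth of Expansion Graphs

### 5.1. Gadgets for the Lower Bounds

An *$s$-ladder of height $H$* consists of pointed datasets $P_1,\dots,P_m$ and $A_1,\dots,A_H$, each with at most $s$ elements, such that the $A_i$ have the same elements and root, and
$$(P_1\otimes\dots\otimes P_m\otimes A_i)^\circ\to A_j\iff i\le j.$$

**Lemma 5.1.** *Consider an $s$-ladder of height $H$ over $p$ predicates of arity at most $\omega$. For each of the following specifications there is an input, with $m$ seeds, the same predicates and an empty ontology, whose expansion graph is a directed path with at least $H$ nodes.*

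*(a) The input is $s$-bounded and its unit is unary.*

*(b) Given $n$ and $N$ with $(m+1)s+n\le N/2$ and $H\le\lfloor N/2\rfloor^n$, the input is $(s+n)$-bounded, its unit has arity $n+1$, and it has $N$ constants and at most $N+(m+1)ps^\omega$ atoms.*

*Proof.* For (a), the dataset is the union of disjoint copies of all members of the ladder. The summary of the root of a copy is that copy. The seeds are the roots of the $P_i$.

For (b), take disjoint copies of the $P_i$ and of the common domain of the $A_i$, and put all possible atoms on the latter. Add padding constants, occurring only in $\top$-atoms, until there are $N$ constants. At least $N/2$ are added. Fix distinct padding constants $c_1,\dots,c_n$. The $i$-th seed is the root of $P_i$ followed by $c_1,\dots,c_n$, and its summary is $P_i$. Now number all $n$-tuples of padding constants lexicographically, starting from one. The root of the $A_i$ followed by the tuple numbered $j$ has summary $A_{\min\{j,H\}}$. Each summary also contains the $\top$-atoms of its tuple.

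In both cases, every other tuple has only its $\top$-atoms as its summary. Such a tuple $\tau'$ is greatest for $\preceq$, because $\mathit{can}(\mathbf U\cup\{\tau'\})$ has only $\top$-atoms on free variables. The seeds are least.

Finally, let $\tau$ have summary $A_i$ and $\tau'$ have summary $A_j$. The formula $\mathit{can}(\mathbf U\cup\{\tau\})$ is the constant-free formula $(P_1\otimes\dots\otimes P_m\otimes A_i)^\circ$, together with $\top$-atoms on any other free variables. So $\tau'\preceq\tau$ if, and only if, $i\le j$. Hence $\preceq$ is total and has at least $H$ classes. ∎

### 5.2. Growing Schemas

An expansion graph can have $2^p$ nodes already for $s=1$: give the seeds all $p$ predicates, and take one entity for each subset of them. Its depth, in contrast, is polynomial in $p$.

**Theorem 5.2.** *Let $m,s\ge1$, $\omega\ge2$ and $\Delta=s^{m+1}-s^m+1$. Every $s$-bounded input with $m$ seeds and at most $p$ predicates of arity at most $\omega$ has depth at most*
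$$2s^m\bigl(p(2s^{m+1})^\omega+2\bigr)^\Delta .$$
*For $p\ge\Delta$ there is such an input whose expansion graph is a directed path with at least $\lfloor p/\Delta\rfloor^\Delta$ nodes. It has a unary unit, binary predicates and an empty ontology.*

*Proof.* We start with the upper bound. Every node other than the source is represented by some $\mathit{can}(\mathbf U\cup\{\tau\})$ with $\tau\notin\mathbf U$. So consider formulas $\varphi_i=\mathit{can}(\mathbf U\cup\{\tau_i\})$ for $i\in[H]$, with $\tau_i\notin\mathbf U$, such that
$$\varphi_i\to\varphi_{i+1}\quad\text{and}\quad\varphi_{i+1}\not\to\varphi_i\qquad(i<H).$$
We have to bound $H+1$. Each $\varphi_i$ has at most $2s^{m+1}$ terms, and hence at most $M=p(2s^{m+1})^\omega$ atoms besides its $\top$-atoms.

**(i)** *Homomorphisms that preserve fibres.* For a term $t$, write $\pi(t)=(u(t),a(t))$, where $u(t)$ consists of the $m$ coordinates belonging to the seeds. The terms with a given value of $u$ form a *fibre*. There are at most $s^m$ fibres.

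Let $g$ witness $\varphi_i\to\varphi_{i+1}$. For pinned $t$, put $g_i(t)=g(t)$. For any other $t$, let $g_i(t)$ be a term of $\Phi(\mathbf U\cup\{\tau_{i+1}\})$ that represents $(u(t),a(g(t)))$. Since $g$ keeps pinned terms in their fibres, every term satisfies
$$\pi(g_i(t))=(u(t),a(g(t))).$$
Take an atom of $\varphi_i$. Its image under $u$ lies in the product of the summaries of the seeds, and its image under $a\circ g$ lies in $\varsigma(\tau_{i+1})$. So $g_i$ maps it into $\Phi(\mathbf U\cup\{\tau_{i+1}\})$. Connections to free variables are preserved, so the image lies in $\varphi_{i+1}$.

Thus $g_i$ witnesses $\varphi_i\to\varphi_{i+1}$ and preserves fibres. For $i\le j$, let $g_{i,j}:\varphi_i\to\varphi_j$ be the composition of these maps.

**(ii)** *Surviving and frozen sets.* A set $C$ of terms of $\varphi_i$ *survives* the interval $[i,j]$ if $g_{i,j}$ is injective on $C$. Write $C_\ell=g_{i,\ell}(C)$ for $\ell\in[i,j]$. The set is *frozen* on $[i,j]$ if, moreover, $g_{i,j}$ is an isomorphism between the substructures induced on $C_i$ and $C_j$.

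If $C$ survives, the number of atoms induced on $C_\ell$ never decreases, and it takes at most $M+1$ values. Hence $[i,j]$ splits into at most $M+1$ intervals, on each of which the image of $C$ is frozen.

**(iii)** *The initial set.* The set of constants of $\varphi_i$ and the set of its nonempty fibres can only grow with $i$. They have at most $s$ and $s^m$ members, and the second is never empty. So $[H]$ splits into at most $s+s^m\le2s^m$ intervals on which both sets are constant. Call these intervals *blocks*.

Fix a block. In its first formula, let $Z$ consist of all pinned terms, together with one term from each nonempty fibre that has no pinned term. The maps preserve fibres and are injective on pinned terms, so $Z$ survives the block.

For every $\ell$ in the block, $Z_\ell$ contains all pinned terms of $\varphi_\ell$ and meets every nonempty fibre. The terms of a fibre represent at most $s$ elements, and an element with two terms has both of them pinned. Therefore
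$$\varphi_\ell\text{ has at most }s^m(s-1)=\Delta-1\text{ terms outside }Z_\ell.\tag{1}$$

**(iv)** *The recursion.* Let $[i,j]$ lie in the block, and let $C\supseteq Z_i$ be frozen on $[i,j]$, with $|C\setminus Z_i|=\Delta-1-e$. We show by induction on $e\ge0$ that $[i,j]$ has at most $(M+2)^e$ members. This is clear for $i=j$, so let $i<j$.

Suppose that $g_{i+1,j}$ sends every term of $\varphi_{i+1}$ into $C_j$. Compose it with the inverse of the isomorphism from $C_i$ to $C_j$. As $C$ contains all pinned terms, the result witnesses $\varphi_{i+1}\to\varphi_i$, a contradiction.

So some term $t$ of $\varphi_{i+1}$ has $g_{i+1,j}(t)\notin C_j$. By (1), this forces $e\ge1$. The set $C_{i+1}\cup\{t\}$ survives $[i+1,j]$. By (ii) and the induction hypothesis, the interval $[i,j]$ has at most
$$1+(M+1)(M+2)^{e-1}\le(M+2)^e$$
members, as claimed.

Applying (ii) to $Z$, each block has at most $(M+1)(M+2)^{\Delta-1}$ members. Hence $H+1\le2s^m(M+2)^\Delta$.

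We turn to the lower bound. For each $b\ge1$ we build an $s$-ladder of height $b^\Delta$ over $b\Delta$ binary predicates. The claim then follows from Lemma 5.1(a) with $b=\lfloor p/\Delta\rfloor$.

**(v)** *The ladder.* All datasets have elements in $\{0,\dots,s-1\}$ and root $0$. Let $z_1$ be the all-zero tuple of length $m+1$. Let $z_2,\dots,z_\Delta$ list all $(m+1)$-tuples whose last coordinate is nonzero, and put $z_{\Delta+1}=z_1$. Write $a_j$ for the last coordinate of $z_j$.

The predicates are $R_{j,\delta}$ for $j\in[\Delta]$ and $\delta\in[b]$. The dataset $P_i$ consists of all atoms $R_{j,\delta}(z_j[i],z_{j+1}[i])$. For a word $x\in[b]^\Delta$, the dataset $A_x$ consists of
$$R_{j,x_j}(a_j,a_{j+1}),\qquad R_{j,\delta}(a_j,0)\ \text{ for }\delta<x_j,\qquad R_{j,\delta}(0,0)\ \text{ for }j\ge2\text{ and all }\delta.$$
Order the words lexicographically, and put $Q_x=P_1\otimes\dots\otimes P_m\otimes A_x$. The $R_{j,\delta}$-atoms of $Q_x$ are of three kinds:

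1. from $z_j$ to $z_{j+1}$, with $\delta=x_j$;
2. from $z_j$ to a tuple ending in $0$, with $\delta<x_j$;
3. between two tuples ending in $0$, with $j\ge2$.

**(vi)** *Verification.* Projection gives $Q_x\to A_x$. Let $x\ne y$, and let $j_0$ be the first position where they differ.

Suppose $x_{j_0}<y_{j_0}$. Send $z_j$ to $a_j$ for $j\le j_0$, and every other element to $0$. All tuples ending in $0$ then go to $0$, so atoms of the third kind are preserved. For the other two kinds there are three cases.

- If $j<j_0$, the image is the last projection of the atom. It lies in $A_y$ because $x_j=y_j$.
- If $j=j_0$, the image is $R_{j,\delta}(a_j,0)$ with $\delta\le x_j<y_j$.
- If $j>j_0$, the image is $R_{j,\delta}(0,0)$ with $j\ge2$.

Hence $Q_x\to A_y$.

Suppose instead that $x_{j_0}>y_{j_0}$ and that $h$ witnesses $Q_x^\circ\to A_y$. All $z_j$ lie in $Q_x^\circ$, and $h(z_1)=a_1$. Since $a_j\ne0$ for $2\le j\le\Delta$, the only $R_{j,y_j}$-atom of $A_y$ that leaves $a_j$ goes to $a_{j+1}$. By induction, $h(z_j)=a_j$ for all $j\le j_0$. But no $R_{j_0,x_{j_0}}$-atom of $A_y$ leaves $a_{j_0}$, a contradiction. ∎

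The working example is this ladder for $m=1$, $s=2$ and $b=10$.

### 5.3. Fixed Schemas

**Theorem 5.3.** *Fix $m\ge1$ and $\omega\ge2$. Let $\lambda(s)=s^\omega$ if $\omega\le m+1$, and $\lambda(s)=s^{m+1}\log s$ otherwise. Over every fixed schema of arity at most $\omega$, the $s$-bounded inputs with $m$ seeds have depth $2^{O(\lambda(s))}$. Over some such schema, their expansion graphs include directed paths with $2^{\Omega(\lambda(s))}$ nodes, already for unary units and an empty ontology.*

*Proof.* Theorem 5.2 gives the upper bound $2^{O(s^{m+1}\log s)}$. For the bound $2^{O(s^\omega)}$, fix one seed. In $\tau$ and $\varsigma(\tau)$, rename the constants that are not in the summary of that seed injectively into a fixed set of $s$ fresh constants. This does not change $\mathit{can}(\mathbf U\cup\{\tau\})$, up to isomorphism. So with $p$ predicates there are at most $1+(2s)^s\,2^{(p+1)(2s)^\omega}=2^{O(s^\omega)}$ nodes.

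For the lower bound, put $d=\min\{\omega,m+1\}$ and let $q\ge2$. Put $b=2$ if $\omega\le m+1$, and $b=q$ otherwise. By Lemma 5.1(a), it suffices to build a $(3q+3)$-ladder of height $b^{q^d}$ over a schema that does not depend on $q$.

**(i)** *Positions and predicates.* A *position* is a tuple $j=(j_1,\dots,j_d)\in[q]^d$. A *word* $x$ assigns a digit $x_j\in[b]$ to each position. Positions and words are ordered lexicographically. For $c,i\in[d]$, define a partial function on $[q]$ by
$$S_{c,i}=\begin{cases}\{(v,v):v\in[q]\}&\text{if }i<c,\\ \{(v,v+1):v\in[q-1]\}&\text{if }i=c,\\ \{(q,1)\}&\text{if }i>c.\end{cases}$$
Then $j'$ is the successor of $j$ exactly when, for some $c$, we have $(j_i,j'_i)\in S_{c,i}$ for all $i$.

The schema has binary predicates $\mathsf{next}$, $\mathsf{start}$ and $\mathsf{step}_1,\dots,\mathsf{step}_d$, together with *label* predicates.

- If $\omega\le m+1$, these are $L_1$ and $L_2$, of arity $d$.
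- Otherwise there is one label predicate $L$, of arity $d+1$, and $L_\delta(\dots)$ abbreviates $L(\iota_\delta,\dots)$, with $\iota_\delta$ as below.

All arguments of a label atom except the last are called *index arguments*.

**(ii)** *The ladder.* For $d\le i\le m$, let $P_i$ have one element and all possible atoms. These factors do not change the product, and we omit them.

Every other dataset contains a root $\iota_0$, elements $\iota_1,\dots,\iota_q$, and the atoms $\mathsf{next}(\iota_{v-1},\iota_v)$ for $v\in[q]$. Write $\iota(j)$ for the sequence $\iota_{j_1},\dots,\iota_{j_{d-1}}$.

For $i<d$, the dataset $P_i$ also has the elements $1,\dots,q$ and the atoms
$$\mathsf{start}(\iota_0,1),\qquad \mathsf{step}_c(v,v')\ \text{ for }(v,v')\in S_{c,i},\qquad L_\delta(\iota(j),j_i)\ \text{ for all }j,\delta.$$

The dataset $A_x$ also has the *states* $e_1,\dots,e_q,f_1,\dots,f_q,0$, a wildcard $*$, and the following atoms:

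- $\mathsf{start}(\iota_0,e_1)$ and $\mathsf{start}(\iota_0,f_1)$;
- $\mathsf{step}_c(e_v,e_{v'})$ and $\mathsf{step}_c(e_v,f_{v'})$ for $(v,v')\in S_{c,d}$;
- $\mathsf{step}_c(f_v,0)$ and $\mathsf{step}_c(0,0)$ for all $c$ and $v$;
- for each position $j$, the atom $L_{x_j}(\iota(j),e_{j_d})$, the atoms $L_\delta(\iota(j),f_{j_d})$ for $\delta<x_j$, and the atoms $L_\delta(\iota(j),0)$ for all $\delta$;
- $\mathsf{next}(*,*)$, and every label atom with $*$ in an index argument.

In $Q_x=P_1\otimes\dots\otimes P_{d-1}\otimes A_x$, put
$$I_v=(\iota_v,\dots,\iota_v),\qquad E_j=(j_1,\dots,j_{d-1},e_{j_d}),\qquad F_j=(j_1,\dots,j_{d-1},f_{j_d}).$$
Projection gives $Q_x\to A_x$. Let $x\ne y$, and let $J$ be the first position where they differ.

**(iii)** *If $x_J<y_J$, then $Q_x\to A_y$.* Define
$$h(I_v)=\iota_v,\qquad h(E_j)=e_{j_d}\ \ (j<J),\qquad h(E_J)=f_{J_d},\qquad h(F_j)=f_{j_d}\ \ (j\le J).$$
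Send every other element that ends in a state to $0$, and all remaining elements to $*$. We check each predicate.

A $\mathsf{next}$-atom either goes from $I_{v-1}$ to $I_v$, or has both arguments sent to $*$. The two $\mathsf{start}$-atoms go from $I_0$ to $E_{(1,\dots,1)}$ and $F_{(1,\dots,1)}$, whose images lie in $\{e_1,f_1\}$.

Consider a $\mathsf{step}_c$-atom from $E_j$. It leads to $E_{j'}$ or $F_{j'}$, where $j'$ is the successor of $j$ and $(j_d,j'_d)\in S_{c,d}$. If $j<J$, its image goes from $e_{j_d}$ to $e_{j'_d}$ or $f_{j'_d}$. If $j\ge J$, its image goes from some $f_v$, or from $0$, to $0$. The latter also holds for every other $\mathsf{step}_c$-atom.

A label atom is preserved if one of its index arguments is sent to $*$. Otherwise, its last projection contains no wildcard, and each index argument is some $I_v$. All factors then use the same digit $\delta$ and the same indices $\iota(j)$. By the definition of the $P_i$, the last argument begins with $j_1,\dots,j_{d-1}$.

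If this argument is sent to $0$, the atom is preserved. If not, we may choose $j\le J$ so that the argument is $E_j$ with $\delta=x_j$, or $F_j$ with $\delta<x_j$. For $j<J$ the image lies in $A_y$ because $x_j=y_j$. For $j=J$ the image is $L_\delta(\iota(J),f_{J_d})$ with $\delta\le x_J<y_J$, which also lies in $A_y$.

**(iv)** *If $x_J>y_J$, then $Q_x^\circ\not\to A_y$.* All $I_v$ and $E_j$ lie in $Q_x^\circ$. Suppose that $h$ is a root-preserving homomorphism. The $\mathsf{next}$-atoms force $h(I_v)=\iota_v$. We show by induction that $h(E_j)\in\{e_{j_d},f_{j_d}\}$ for all $j\le J$.

For the first position, this is forced by $\mathsf{start}$. Assume it holds for $j$. The label of $E_j$ is sent to $L_{x_j}(\iota(j),h(E_j))$. This lies in $A_y$ only if $x_j=y_j$ and $h(E_j)=e_{j_d}$, or if $x_j<y_j$.

For $j<J$ we get $h(E_j)=e_{j_d}$. Since each $S_{c,d}$ is a partial function, the $\mathsf{step}$-atom from $E_j$ gives the claim for the next position. For $j=J$ neither alternative is possible, a contradiction. ∎

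**Remark 5.4.** In both ladders, $A_x$ is computable in polynomial time from $x$ and the parameters, which can be recorded in the names of the constants. So the selectors that Lemma 5.1 builds from these ladders run in polynomial time.

### 5.4. Summary Sizes That Guarantee Polynomial Depth

Units of a fixed arity $n$ give at most $N^n$ nodes. The assumptions of [1] do not fix $n$, and neither do we. A class of inputs has *polynomial depth* if one polynomial in the input size bounds the depth throughout the class.

**Theorem 5.5.** *Fix $m\ge1$, $\omega\ge2$, a function $s(N)$ and a row of Table 1. The $s(N)$-bounded inputs with $m$ seeds, predicates of arity at most $\omega$ and a schema as in that row have polynomial depth if, and only if, $s(N)=O(\theta(N))$. In the last two rows, this means polynomial depth over each fixed schema. The lower bounds hold already for an empty ontology and for expansion graphs that are directed paths.*

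*Proof.* Let $s(N)=O(\theta(N))$. In the first row, Theorem 5.2 bounds the depth by a polynomial in $p$. In the second, it bounds the logarithm of the depth by $O(s^{m+1}\log\log N)=O(\log N)$. In the last two rows, $\lambda(s)=O(\log N)$ and Theorem 5.3 applies.

Now let $s(N)/\theta(N)$ be unbounded, and fix any $n\ge1$. We claim that, for all large $N$, the row admits an $s_0$-ladder of height at least $N^n$ with $s_0=O(\theta(N))$. The hidden constants may depend on $n$.

- In the first row, use the ladder of Theorem 5.2 with $b=N$ and with a constant $s_0$ for which $\Delta\ge n$. It has $O(N)$ predicates.
- In the second row, use the same ladder with $b=\lceil\sqrt{\log N}\rceil$ and the least $s_0$ for which $\Delta\ge2n\log N/\log\log N$. Then $b^\Delta\ge N^n$, and there are $b\Delta=O((\log N)^{3/2})$ predicates.
- In the last two rows, use the ladder of Theorem 5.3 with the least $q$ for which $b^{q^d}\ge N^n$.

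Keep the first $\lfloor N/2\rfloor^n$ datasets $A_i$ and apply Lemma 5.1(b). For infinitely many $N$ we have $s_0+n\le s(N)$, so the resulting input is $s(N)$-bounded. For large $N$ its size is at most $N^2$, while its expansion graph is a path with at least $\lfloor N/2\rfloor^n$ nodes. Since $n$ was arbitrary, no polynomial bounds the depth. ∎

The handy assumption allows $s(N)$ to grow and does not restrict the number of predicates. By the first row, it therefore admits inputs on which every walk from the source to the sink takes superpolynomially many steps. One seed and binary predicates suffice.

## 6. Deciding the Navigation Tasks

Put $r=m+1$, the number of factors in the products used by SIM, PREC and INC.

### 6.1. Gadgets for the Lower Bound

A *line of direction $i$* in $[q]^r$ is obtained by fixing all coordinates except the $i$-th. We write $\bullet$ for the free coordinate.

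**Lemma 6.1.** *Let $k\ge1$ and $q\ge32rk$. Let $G$ have maximum degree four and at most $kq^{r-1}$ vertices. In time polynomial in $q$, one can subdivide the edges of $G$ and place each vertex of the resulting graph $G'$ on a line, so that:*

*(a) the ends of each edge lie on lines of different directions that meet in a point, called the site of the edge;*

*(b) each line holds at most $32rk$ vertices;*

*(c) each point is the site of at most $2r$ edges.*

*Proof.* Place each vertex $u$ of $G$ on a line $(\bullet,u_2,\dots,u_r)$, with at most $k$ vertices per line. For $z\in[q]^{r-1}$, define
$$\Lambda_j(u,z)=(z_1,\dots,z_{j-1},\bullet,u_{j+1},\dots,u_r),\qquad X_j(u,z)=(z_1,\dots,z_j,u_{j+1},\dots,u_r),$$
for $j\le r$ and $j<r$, respectively. The lines $\Lambda_j(u,z)$ and $\Lambda_{j+1}(u,z)$ meet in $X_j(u,z)$, which we call a site of *stage $j$*. The line $\Lambda_1(u,z)$ holds $u$, and $\Lambda_r(u,z)$ does not depend on $u$.

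Process the edges $uv$ one at a time. Choose $z$, and replace $uv$ by a path whose vertices are placed on
$$\Lambda_1(u,z),\dots,\Lambda_r(u,z)=\Lambda_r(v,z),\dots,\Lambda_1(v,z).$$
We require that no new vertex goes to a line that already holds $16rk$ or more vertices, and that no site was used at the same stage by an earlier edge of $G$. One path adds at most two vertices to a line, and uses a point at most twice per stage. So (a)–(c) follow if such a $z$ always exists.

Pick $z$ uniformly at random. At most $4kq^{j-1}$ edge ends lie at vertices that agree with $u$ in coordinates $j+1,\dots,r$. Only these can have used the possible values of $\Lambda_j(u,z)$, or of $X_j(u,z)$ at stage $j$, and each has done so at most once.

The line $\Lambda_j(u,z)$ is uniform among $q^{j-1}$ lines, so it is forbidden with probability at most $1/(4r)$. The point $X_j(u,z)$ is uniform among $q^j$ points, so it is forbidden with probability at most $4k/q\le1/(8r)$. The same holds for $v$. The total probability is at most $2(r-1)\cdot3/(8r)<1$. Hence a suitable $z$ exists, and exhaustive search finds it. ∎

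**Lemma 6.2.** *There is a constant $C$, depending only on $r$, with the following property. From $G,k,q$ as in Lemma 6.1 one can compute, in time polynomial in $q$, connected pointed datasets $A_1,\dots,A_r,B$ such that $(A_1\otimes\dots\otimes A_r)^\circ\to B$ if, and only if, $G$ is 3-colourable. Each has at most $Cq$ elements and treewidth at most $k$, and they use $O(kq^{r-1})$ binary predicates.*

*Proof.* On each path of $G'$ that replaces an edge of $G$, require different colours across one edge and equal colours across the others. These requirements can be met with three colours exactly when $G$ is 3-colourable.

Express the requirement on an edge $vv'$ by three *clauses*, one for each colour $\gamma$. For equality, the clause is "$v$ is not coloured $\gamma$, or $v'$ is coloured $\gamma$". For inequality, it is "$v$ is not coloured $\gamma$, or $v'$ is not coloured $\gamma$". Give the clauses with a common site distinct numbers in $[6r]$.

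Let $F$ be the following graph. It has a clique of $k$ *centres*, each adjacent to every element of $[q]$. Each $v\in[q]$ has $6r$ pendant leaves $(v,\ell)$, with $\ell\in[6r]$. Then $F$ has $O(q)$ vertices and treewidth $k$. We define a system of binary constraints whose variables are $r$-tuples of vertices of $F$. Its values are $0$ and the members of $\Sigma=[3]^{32r}$.

*Hubs.* Replacing the symbol $\bullet$ of a line by a centre gives a variable, called a *hub*. Distribute the vertices on each line among its $k$ hubs, with at most $32r$ per hub. A value in $\Sigma$ then encodes a colouring of the vertices of a hub. Fix a centre $o$, and constrain the root variable $(o,\dots,o)$ and each hub by the relation $\{0\}\times\Sigma$.

*Clauses.* A clause now says that a hub $w$ takes a value in some $T\subseteq\Sigma$, or a hub $w'$ takes a value in some $T'\subseteq\Sigma$. Let $x$ be its site and $\ell$ its number, and let $i\ne j$ be the directions of $w$ and $w'$. Obtain a variable $y$ from $x$ by replacing coordinate $j$ with $(x_j,\ell)$. Obtain $y'$ from $x$ by replacing coordinate $i$ with $(x_i,\ell)$. These two variables are distinct and belong to no other clause. Impose three constraints:

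- $(w,y)$ lies in $(T\times\{0\})\cup\{(\sigma,\sigma):\sigma\in\Sigma\}$;
- $(w',y')$ lies in $(T'\times\{0\})\cup\{(\sigma,\sigma):\sigma\in\Sigma\}$;
- at least one of $y$ and $y'$ has value $0$.

Values of $w$ and $w'$ extend to $y$ and $y'$ exactly when they satisfy the clause. So the system is satisfiable exactly when $G$ is 3-colourable, and the root then has value $0$. The system is connected. In each coordinate, the two variables of any constraint are equal or adjacent in $F$.

*Datasets.* Take a fresh predicate $R$ for each constraint, say on the variables $(z,z')$. Put $R(z[i],z'[i])$ in $A_i$, and put $R(\sigma,\sigma')$ in $B$ for every allowed pair of values. Root each $A_i$ at $o$, and $B$ at $0$.

The only $R$-atom of the product is $R(z,z')$. So the homomorphisms from its root component to $B$ are the solutions of the system. The graph of each $A_i$ is a connected subgraph of $F$. The graph of $B$ is a star with centre $0$ and $3^{32r}$ leaves. ∎

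### 6.2. Summary Size and Treewidth (SIM, PREC and INC problems)

**Theorem 6.3.** *Fix $m\ge1$ and $\omega\ge2$. On $s$-bounded inputs whose summaries have treewidth at most $k$, where $1\le k\le s$, the tasks SIM, PREC and INC are decidable in time $2^{O(ks^m\log s)}$ times a polynomial in the input size.*

*Let $s=\lfloor(\log N)^\alpha\rfloor$ and $k=\lfloor s^\beta\rfloor$, for rationals $\alpha>0$ and $0\le\beta\le1$. The tasks are in $\mathsf P$ if $\alpha(m+\beta)<1$. Under SH, none of them is in $\mathsf P$ if $\alpha(m+\beta)>1$. This lower bound holds already for unary units, an empty ontology and polylogarithmically many binary predicates.*

*Proof.* For the upper bound, it suffices to decide $\tau\preceq\tau'$. Find an optimal tree decomposition of the summary of the first seed, by trying all $s!$ elimination orders. Replace each bag by the set of terms of $\mathit{can}(\mathbf U\cup\{\tau'\})$ whose first coordinate lies in it. The first projection is a homomorphism, so this is a tree decomposition of the formula. Its bags have at most $2(k+1)s^m$ terms.

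Dynamic programming [11] tests for the required homomorphism into $\varsigma(\tau)$ using at most $s^{2(k+1)s^m}$ assignments per bag. This gives the stated time, which is polynomial when $\alpha(m+\beta)<1$.

For the lower bound, let $\eta=\alpha(m+\beta)>1$, and let $G$ have $\nu$ vertices and maximum degree four. For a large constant $c$, put
$$N=2^{\lceil c\nu^{1/\eta}\rceil},\qquad q=\lfloor s/(3C)\rfloor,\qquad k'=\max\{1,\lfloor q^\beta/(32r)\rfloor\}.$$
For large $\nu$ we have $k'\le k$ and $q\ge32rk'$. Moreover, $k'q^m=\Theta((\log N)^\eta)$, which is at least $\nu$ when $c$ is large enough. Apply Lemma 6.2 to $G,k',q$.

Let $\mathsf{link}$ be a fresh binary predicate. For a pointed dataset $X$, let $X^+$ add a new root with a $\mathsf{link}$-atom to the old one. Let $X\oplus Y$ be the disjoint union of $X$ and $Y$ with a new root linked to both old roots. These operations keep the treewidth at most $k$.

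On disjoint sets of constants, give the seeds the summaries $A_1^+,\dots,A_m^+$, and put
$$\varsigma(\tau)=B^+,\qquad\varsigma(\tau')=A_r\oplus B.$$
The dataset is the union of these summaries, padded to $N$ constants. Every other entity has only its $\top$-atom as its summary. This input is $s$-bounded and has polylogarithmically many predicates.

Since $B^+\to A_r\oplus B$, we have $\tau'\preceq\tau$. In the other direction, $\mathit{can}(\mathbf U\cup\{\tau'\})$ is
$$(A_1\otimes\dots\otimes A_r)^\circ\ \oplus\ (A_1\otimes\dots\otimes A_m\otimes B)^\circ .$$
It maps to $B^+$ exactly when both parts map to $B$, and the second part does so by projection. Thus $\tau\preceq\tau'$ if, and only if, $G$ is 3-colourable. So SIM accepts $(\tau,\tau')$ exactly when $G$ is 3-colourable, and PREC accepts $(\tau',\tau)$ exactly when it is not.

For INC, add a loop with a fresh predicate at the roots of the summaries of the seeds and of $\tau$. This makes $\tau'\preceq\tau$ false and leaves the other test unchanged. So INC accepts exactly when $G$ is not 3-colourable.

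A polynomial-time algorithm for any of the tasks would therefore decide 3-colourability in time $N^{O(1)}=2^{O(\nu^{1/\eta})}$, contradicting SH. ∎

The case $\beta=1$ covers arbitrary summaries and gives the exponent $1/(m+1)$. The case $\beta=0$ covers acyclic summaries and gives $1/m$. Taking $k=s$ in the upper bound and combining it with Theorem 5.5 gives a statement that needs no hypothesis.

**Corollary 6.4.** *Fix $m\ge1$, $\omega\ge2$ and $c\ge2$. Consider the $s(N)$-bounded inputs with at most $(\log N)^c$ predicates, for units whose arity is not fixed. They have both polynomial depth and polynomial-time navigation tasks if, and only if,*
$$s(N)=O\bigl((\log N/\log\log N)^{1/(m+1)}\bigr).$$

## 7. Conclusions and Future Work

For a fixed number of seeds and bounded predicate arity, we determined the order of growth of the depth of expansion graphs, and the summary sizes that keep it polynomial. With polylogarithmically many predicates, the handy bound of [1] can be raised to $(\log N/\log\log N)^{1/(m+1)}$. It cannot be raised further without allowing paths of superpolynomial length. With unrestricted schemas, only summaries of constant size exclude such paths. Under SH, acyclicity helps comparisons exactly as much as removing one seed, as far as the exponent of $\log N$ is concerned.

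Some questions remain. Theorem 6.3 does not cover the boundary $\alpha(m+\beta)=1$, and its lower bound needs a growing schema. We do not know whether a single predicate attains the depth of Theorem 5.3. Finally, the superpolynomial paths of Theorem 5.5 use selectors designed for the purpose. It would be useful to know the thresholds for specific selectors, such as those that return neighbourhoods of bounded radius.
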